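# Optimal Model Selection in Contextual Bandits via Overdispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study contextual bandits whose mean reward lies in an unknown member of a sequence of arbitrary function classes. Foster, Krishnamurthy and Luo asked whether regret $T^{\alpha}d^{1-\alpha}$ is attainable for some $\alpha<1$, where $d$ is the log-cardinality of the smallest correct class. Marinov and Zimmert showed that it is not when rewards may be binary. We settle the question for every other one-parameter natural exponential family, including Poisson rewards and Gaussian rewards of known variance. The guarantee is attainable if and only if $\alpha\ge(3-\sqrt3)/2\approx0.634$. More generally, we determine the trade-off between the regret on a small class and on a large class, up to constant factors. The algorithm tunes its exploration by a weighted measure of overdispersion and needs no assumption on the contexts. For rewards on a finite alphabet, we also characterize the reward models in which the known barrier can be passed.

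## 1 Introduction

Contextual bandits are a standard model for repeated decisions with side information. With $K$ actions and $T$ rounds, regret $O(\sqrt{KT\log|\mathcal F|})$ is attainable when the mean reward belongs to a known finite class $\mathcal F$ [13]. However, the right class is rarely known. Supervised learning handles this by validation, whereas a bandit learner must also decide how much to explore, and the right amount depends on the class.

Foster, Krishnamurthy and Luo [12] posed this difficulty as an open problem. In its realizable form, the mean reward lies in one of the classes $\mathcal F_1\subset\mathcal F_2\subset\cdots$. The goal is regret $T^\alpha d^{1-\alpha}$ for some $\alpha\in[1/2,1)$, where $d$ is the log-cardinality of the smallest such class. Marinov and Zimmert [19] gave a negative answer for general bounded rewards. Up to logarithms and the dependence on $K$, regret $B$ on the smallest class forces regret $\min\{T,Td/B\}$ on a class of complexity $d$.

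Positive results have therefore relied on structure in the classes or the contexts. For linear classes with well-conditioned features, [11] obtains regret $T^{2/3}d^{1/3}$, and also $T^{3/4}+\sqrt{Td}$, by estimating gaps in squared loss; see also [7]. The guarantees of [14, 17] cover general classes, but depend on how far the incorrect classes are from the truth. The method of [10] adapts to misspecification when the complexity is known. For arbitrary classes and contexts, the best guarantees we know of have the form $B+KTd/B$ for a chosen budget $B$ [3, 13, 19]. This is vacuous once $d\ge B/K$, so it gives no exponent $\alpha<1$.

In this paper, we place no condition on the classes or the contexts, and look instead at the reward distribution. The hard instances of [19] use two-valued losses, and a mixture of Bernoulli laws is again Bernoulli. Their argument thus leaves the question undecided for Gaussian, Poisson, binomial and gamma rewards. In these families the variance is a known function of the mean, and unexplained variation in the mean appears as excess variance. A learner can then discover that its predictions are poor long before it can improve them.

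Our objective is to determine exactly what this information is worth. We show that the price of regret $B$ on the smallest class is

$$
\sqrt{KTd}+\min\Big\{\frac{KTd}{B},\;T\Big(\frac{K^2}{B}\Big)^{1/3}\Big\}
$$

on a class of complexity $d$. The last expression does not depend on $d$, and this makes model selection possible.

### 1.1 Our Contributions

- We give the Dispersion-Tuned Exploration (DTE) algorithm, which attains this trade-off for all classes at once, with adversarial contexts and no extra logarithmic factors (Theorem 3.3).
- We prove a matching lower bound with i.i.d. contexts (Theorem 3.4). Both bounds extend to a variance known only up to an error $\eta$.
- We deduce that the critical exponent is $(3-\sqrt3)/2$ in every non-binary family, and that the smallest additive price of model selection has order $T^{3/4}$ (Corollary 3.5).
- On a finite alphabet, we show that the barrier persists exactly when some admissible reward law is a mixture of admissible laws with different means (Theorem 3.6).

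The results concern classes of regression functions. They do not address agnostic policy classes or adversarial rewards.

Section 2 introduces the model and its moments relation. Section 3 presents the algorithm and its guarantees, and Section 4 lists remaining questions. All proofs are in the appendices.

## 2 Contextual Bandits with a Mean-Variance Relation

### 2.1 Problem Set-up and Notations

Let $J$ be a compact interval of positive length. After rescaling, its length is at most one. In round $t\le T$, the learner sees a context $x_t\in\mathcal X$, which may depend on the past. It chooses $a_t\in[K]$ and receives a reward $r_t$. Let $\mathcal H_t$ be the history of the earlier rounds together with $x_t$. Given $(\mathcal H_t,a_t)$, the reward has mean $f^*(x_t,a_t)$ for an unknown $f^*:\mathcal X\times[K]\to J$. The regret is

$$
\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).
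$$

The learner knows $T$ and a sequence of finite classes $\mathcal F_1,\mathcal F_2,\dots$ of $J$-valued functions. The complexity of the $m$th class is

$$
d_m=\log\big(m(m+1)|\mathcal F_m|\big).
$$

Our upper bounds do not require the classes to be nested, and our lower bounds use two nested classes.

### 2.2 Exponential Family Rewards and their Moments Relation

Let $\{Q_\mu\}$ be a non-degenerate one-parameter natural exponential family, indexed by its mean, with $J$ in the interior of the mean domain. Write $\varphi(\mu)=\int r^2\,dQ_\mu$. We call the family *binary* if its support has two points, and *non-binary* otherwise.

**Proposition 2.1.** *For a binary family, $\varphi$ is affine. For a non-binary family, $\varphi''>0$ on $J$.*

The proof is in Appendix A. By Jensen's inequality, a nontrivial mixture in a non-binary family has a larger second moment than the member with the same mean. This overdispersion is classical [23, 8, 9]. Park and Raskutti [21] and Park and Park [20] use it to detect missing parents in Poisson graphical models, and we follow [20] in expressing it through the convexity of $\varphi$. For a bandit learner, we need a version that assesses an arbitrary prediction from one observation.

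**Definition 2.2.** Let $\kappa,v\ge1$ and $\eta\ge0$. A function $\ell(y,r)$ is a *$(\kappa,v,\eta)$-dispersion score* for a set of reward laws if, for every law in the set with mean $\mu$ and every $y\in J$,

$$
(\mu-y)^2-\eta\;\le\;\mathbb E\,\ell(y,r)\;\le\;\kappa(\mu-y)^2,
\qquad \mathbb E\,\ell(y,r)^2\le v. \tag{1}
$$

For a non-binary family, put $c_0=\min_J\varphi''/2$ and

$$
\ell(y,r)=\frac{r^2-\varphi(y)-\varphi'(y)(r-y)}{c_0}. \tag{2}
$$

The numerator has mean $\varphi(\mu)-\varphi(y)-\varphi'(y)(\mu-y)$. Taylor's theorem therefore gives (1) with $\eta=0$ and $\kappa=\max_J\varphi''/\min_J\varphi''$.

For Poisson rewards the score is $(r-y)^2-r$, the statistic of [9]. For Gaussian rewards with variance $s^2$ it is $(r-y)^2-s^2$. The score may also use extra feedback. If a pull returns two conditionally independent copies $r,r'$ of an arbitrary bounded reward, then $(r-y)(r'-y)$ satisfies (1) with $\eta=0$, and our upper bound applies unchanged.

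### 2.3 Comparison to Binary Rewards

Consider a safe action with mean $\mu+\Delta/2$ and a risky action. Under the simple model, the risky action has mean $\mu$. Under the complex model, it has mean $\mu\pm\Delta$, with the sign given by one of $e^d$ unrelated functions of the context.

Learning the sign function takes about $d/\Delta^2$ risky pulls. Until then, Bernoulli rewards look the same under both models. Poisson rewards have an excess variance of $\Delta^2$ under the complex model, which is visible after about $\Delta^{-4}$ pulls for any $d$. These pulls cost $\Delta^{-3}$ under the simple model. A budget $B$ should therefore expose every $\Delta\gg B^{-1/3}$, leaving regret $TB^{-1/3}$.

The same fourth-power law governs honest confidence sets in Gaussian regression [18, 4]. In a bandit problem the learner must also choose which observations to pay for, with gaps that change from round to round.

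## 3 Algorithm

DTE runs on top of an online predictor, which supplies an $\mathcal H_t$-measurable vector $\hat y_t\in J^K$. Actions are drawn by inverse gap weighting [1, 13]. The algorithm doubles its exploration budget whenever a weighted sum of dispersion scores becomes large.

For phase $j=0,1,\dots$, define

$$
B_j=2^jB,\qquad \gamma_j=\frac{KT}{B_j},\qquad U_j=\max\Big\{B_j,\;T\Big(\frac{K^2}{B_j}\Big)^{1/3}\Big\},
$$

$$
\varepsilon_j=\max\Big\{\frac{U_j}{T},\sqrt{K\eta}\Big\},\qquad \tau_j=\frac{U_j}{\gamma_j}.
$$

> **Algorithm 1: Dispersion-Tuned Exploration (DTE)**
>
> **Input:** a budget $B>0$, a predictor, and a $(\kappa,v,\eta)$-dispersion score $\ell$.
>
> Set $j=0$ and $S=0$. For $t=1,\dots,T$:
>
> 1. Obtain $\hat y_t$. Let $\hat a_t$ maximize it, and put $G_t(a)=\hat y_t(\hat a_t)-\hat y_t(a)$.
> 2. Set $p_t(a)=1/(K+\gamma_jG_t(a))$ for $a\ne\hat a_t$, and give the remaining mass to $\hat a_t$.
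> 3. Draw $a_t\sim p_t$, observe $r_t$, and update the predictor.
> 4. With $q_t(a)=1/(\gamma_j(\varepsilon_j+G_t(a)))$, add to $S$ the quantity
> $$z_t=\frac{q_t(a_t)}{p_t(a_t)}\,\ell(\hat y_t(a_t),r_t).$$
> 5. If $S\ge8\sqrt v\,\tau_j$, increase $j$ by one and reset $S=0$.

The weights in Step 4 are what give the optimal exponent. Most pulls go to actions that look nearly optimal, and their scores would hide the signal from the rarely pulled actions. The weights damp those pulls. An unweighted sum fluctuates on the scale $\sqrt T$, for which our analysis would give only $\alpha=2/3$.

### 3.1 Computational Complexity

Each round takes $O(K)$ operations, one evaluation of the score, and one call to the predictor. For arbitrary finite classes we use the *exponential weights predictor*. It returns the average of $f(x_t,\cdot)$ under weights proportional to

$$
\pi(f)\exp\Big(-\beta\sum_{s<t}(f(x_s,a_s)-r_s)^2\Big),
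\qquad \pi(f)\propto\sum_{m:\,f\in\mathcal F_m}e^{-d_m}.
$$

Here $\beta=1/(8\sigma^2)$, with $\sigma$ as in Assumption 3.2 below. This predictor enumerates the classes. Any efficient predictor can replace it, and the learner needs no prior bound on its error.

### 3.2 Theoretical Guarantees

#### 3.2.1 Assumptions

Both assumptions refer to the conditional law of $r_t$ given $(\mathcal H_t,a_t)$.

**Assumption 3.1 (Score Assumption).** The learner knows a $(\kappa,v,\eta)$-dispersion score for these laws.

**Assumption 3.2 (Tail Assumption).** For a known $\sigma\ge1$, each such law, with mean $\mu$, satisfies $\mathbb E e^{\lambda(r-\mu)}\le e^{\sigma^2\lambda^2}$ for $|\lambda|\le1/\sigma$.

Both hold for every non-binary family, with $\eta=0$. They also allow an inexact variance function. Fix $\sigma$ large enough that Assumption 3.2 holds for all mixtures of $\{Q_\mu:\mu\in J\}$. For $\eta\in[0,1]$, let $\mathcal Q(\eta)$ consist of all laws that satisfy this tail bound, have a mean $\mu\in J$, and have second moment within $\eta$ of $\varphi(\mu)$. Subtracting $\eta/c_0$ from (2) gives a dispersion score for $\mathcal Q(\eta)$ with third parameter $2\eta/c_0$.

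#### 3.2.2 Main Results

Define

$$
\Psi(B,d)=\sqrt{KTd}+\min\Big\{\frac{KTd}{B},\;T\Big(\frac{K^2}{B}\Big)^{1/3}+T\sqrt{K\eta}\Big\}.
$$

**Theorem 3.3.** *Suppose that Assumption 3.1 holds. Run DTE with any predictor, and let $\mathcal E=\mathbb E\sum_t(\hat y_t(a_t)-f^*(x_t,a_t))^2$. Then*

$$
\mathrm{Reg}\le27\sqrt v\big(B+\sqrt{\kappa KT\mathcal E}\big)
+\min\Big\{\frac{KT\mathcal E}{2B},\;45\sqrt v\,T\Big(\frac{K^2}{B}\Big)^{1/3}+5T\sqrt{K\eta}\Big\}. \tag{3}
$$

*Under Assumption 3.2, the exponential weights predictor satisfies, for every $m$,*

$$
\mathcal E\le32\sigma^2d_m+4T\min_{f\in\mathcal F_m}\|f-f^*\|_\infty^2. \tag{4}
$$

*Consequently, $\mathrm{Reg}\le C(B+\Psi(B,d_m))$ whenever $f^*\in\mathcal F_m$, where $C$ depends only on $\kappa,v,\sigma$.*

The proof is in Appendix B. For $B\ge\sqrt{KT}$, the regret on a singleton $\mathcal F_1$ is $O(B)$. The next theorem shows that a learner with this guarantee must pay $\Psi$ on larger classes.

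**Theorem 3.4.** *Fix a natural exponential family and $J$. There are $c,T_0>0$ with the following property. Let $T\ge T_0$, $2\le K\le T$, $d\ge9\log T$, $B>0$ and $\eta\in[0,1]$. There are i.i.d. contexts, classes $\mathcal F_1=\{f_0\}\subset\mathcal F_2$ with $\log|\mathcal F_2|\le d$, and environments with reward laws in $\mathcal Q(\eta)$, such that every learner with regret at most $B$ under $f_0$ has*

$$
\mathrm{Reg}\ge c\min\{T,\Psi(B,d)\}
$$

*under some $f^*\in\mathcal F_2$. When $\eta=0$, all reward laws belong to the family itself. For a binary family, the bound holds with $\sqrt{KTd}+KTd/B$ in place of $\Psi$, again within the family.*

The proof is in Appendix C. It adapts the construction of [19], with one safe action and random advice about the others, and analyzes it by a truncated second moment argument (see [16]). The binary statement recovers the barrier of [19]. The term $\sqrt{KTd}$ is the usual cost of a known class; see [2, 6] for related lower bounds.

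For a non-binary family, the two theorems determine the worst-case regret on $\mathcal F_2$ subject to regret at most $B$ on a singleton $\mathcal F_1$. It is $\Theta(\min\{T,\Psi(B,d)\})$ once $B$ exceeds a constant multiple of $\sqrt{KT}$. To attain it, run DTE with a small constant multiple of $\min\{B,\sqrt{KTd}\}$ as its budget.

**Corollary 3.5.** *Let the rewards come from a known non-binary family, and put $\alpha_*=(3-\sqrt3)/2$.*

1. *For each $\alpha\in[\alpha_*,1)$, one learner has $\mathrm{Reg}\le C\sqrt K\,T^\alpha d_m^{1-\alpha}$ for all $m$ and all $f^*\in\mathcal F_m$. For $\alpha\in[1/2,\alpha_*)$, no learner can guarantee $T^{\alpha+o(1)}d_m^{1-\alpha}$.*
2. *One learner has $\mathrm{Reg}\le C(\sqrt{KTd_m}+\sqrt K\,T^{3/4})$ for all $m$ and all $f^*\in\mathcal F_m$. For $\theta<3/4$, no learner can guarantee $T^{o(1)}(\sqrt{Td_m}+T^\theta)$.*

*Both impossibility statements hold with two actions, two nested classes, i.i.d. contexts and $\log|\mathcal F_2|\le T$.*

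The proof is in Appendix D. In particular, factors polynomial in $K$, the number of classes and $\log\log|\mathcal F_2|$ do not change the threshold.

Finally, we go beyond exponential families. Let $\mathcal D$ be a closed set of laws on a finite subset of $[0,1]$, whose set of means is $J$. Assume that for each $\mu$, the set $\mathcal D_\mu$ of members with mean $\mu$ is convex. We call $\mathcal D$ *masking* if some member is a finite mixture, with positive weights, of members whose means are not all equal.

**Theorem 3.6.** *Suppose that the reward laws lie in $\mathcal D$.*

1. *If $\mathcal D$ is not masking, then for every $K$ and $\delta>0$ there is a constant $C$ with the following property. For all $T$ and all classes, one learner satisfies, whenever $f^*\in\mathcal F_m$,*
$$
\mathrm{Reg}\le\min\big\{Cd_m\sqrt T,\;\delta T+C(\sqrt{Td_m}+T^{5/6})\big\}.
$$
2. *If $\mathcal D$ is masking, there is $c>0$ with the following property. For $K=2$, large $T$ and $9\log T\le d\le T$, there are classes $\{f_0\}\subset\mathcal F_2$ with $\log|\mathcal F_2|\le d$ on which every learner has regret at least $cd$ under $f_0$, or at least $cT$ under some member of $\mathcal F_2$.*

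The proof is in Appendix E. To compare the cases, take $d$ to be a small constant multiple of $T$. Without masking, regret $O(\sqrt T)$ on the simple class is compatible with small average regret on the complex class. With masking, it is not.

#### 3.2.3 An Example with Unknown Smoothness

Let $\mathcal X=[0,1]^D$ with $D\ge2$, fix $K$, and let the rewards come from a non-binary family. Suppose that each $f^*(\cdot,a)$ is Hölder with an unknown exponent $s\in(0,1]$ and an unknown constant. Let $\mathcal F_m$ contain the functions that are constant on a grid of side $1/m$ and take values in a $1/T$-net of $J$. Then (4) gives

$$
\mathcal E=O\Big(\min_m\big(m^D\log T+Tm^{-2s}\big)\Big).
$$

With $B=\sqrt K\,T^{3/4}$, the regret is $O(T^{(s+D)/(2s+D)}\sqrt{\log T})$, because this exponent is at least $3/4$. Up to the logarithm, this is the rate for known smoothness without a margin condition [22]. One learner attains it for all $s$ and arbitrary contexts. This does not conflict with [15], where adaptation fails for the faster rates available under a margin condition.

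## 4 Future Works

Theorem 3.4 assumes $d\ge9\log T$. For smaller classes, our bounds leave a gap of at most a logarithmic factor in the range $B\ge\sqrt{KT}$. Theorem 3.6 is qualitative, and we do not know which exponents occur for general non-masking models. It would also be useful to extend the method to reinforcement learning, where a known noise law for the transitions could play the role of $\varphi$.

## A Proof for Proposition 2.1

Let $r\sim Q_\mu$, $z=r-\mu$ and $V=\mathbb Ez^2$. The derivatives of $\mu$, $V$ and $\mathbb Ez^3$ in the natural parameter are $V$, $\mathbb Ez^3$ and $\mathbb Ez^4-3V^2$. Since $\varphi=\mu^2+V$,

$$
\varphi''(\mu)=\frac{\mathbb Ez^4-V^2-(\mathbb Ez^3)^2/V}{V^2}
=\frac1{V^2}\,\mathbb E\Big(z^2-V-\frac{\mathbb Ez^3}{V}z\Big)^2 .
$$

The last bracket is the residual of $z^2$ after projection onto the affine functions of $z$. It vanishes on a two-point support. Being a monic quadratic, it cannot vanish at three points. ∎

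## B Proof for Theorem 3.3

Write $e_t(a)=f^*(x_t,a)-\hat y_t(a)$, and let $\rho_t$ be the expected regret of round $t$ given $\mathcal H_t$.

### B.1 Regret of One Round

The following is a variant of the inverse gap weighting inequality of [13], with a free parameter $\varepsilon$.

**Lemma B.1.** *In phase $j$, for every $\varepsilon>0$,*

$$
\rho_t\le\frac{2K}{\gamma_j}+2\varepsilon+\frac12\sum_a\frac{e_t(a)^2}{\varepsilon+G_t(a)}.
$$

*Proof.* Drop the index $t$, and let $a^*$ be an optimal action. Then

$$
\rho=\sum_ap(a)G(a)+\big(e(a^*)-G(a^*)\big)-\sum_ap(a)e(a).
$$

Let $\Gamma$ be the sum in the statement. By the arithmetic-geometric mean inequality, $|e(a)|\le\varepsilon+G(a)+\Gamma/4$ for every $a$. Hence $\rho\le2\sum_ap(a)G(a)+2\varepsilon+\Gamma/2$. Finally, $p(a)G(a)\le1/\gamma_j$ for every $a$. ∎

### B.2 Control of the Phases

Let $I_j$ be the set of rounds in phase $j$. The event $\{t\in I_j\}$ is determined before round $t$. Put

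$$
P_j=\mathbb P(I_j\ne\emptyset),\qquad S_j=\sum_{t\in I_j}z_t,\qquad
\mathcal E_j=\mathbb E\sum_{t\in I_j}\sum_ap_t(a)e_t(a)^2,
$$

so that $\sum_j\mathcal E_j=\mathcal E$. At most $T$ phases occur.

Since $p_t(\hat a_t)\ge1/K$ and $\gamma_j\varepsilon_j\ge K$, in phase $j$ we have

$$
q_t(a)\le\frac1{K+\gamma_jG_t(a)}\le p_t(a),\qquad \sum_aq_t(a)\le\frac K{\gamma_j\varepsilon_j}. \tag{5}
$$

Let $\bar z_t=\mathbb E[z_t\mid\mathcal H_t]$. By (1) and (5),

$$
\sum_aq_t(a)e_t(a)^2-\frac{K\eta}{\gamma_j\varepsilon_j}\;\le\;\bar z_t\;\le\;\kappa\sum_ap_t(a)e_t(a)^2. \tag{6}
$$

Also $\mathbb E[z_t^2\mid\mathcal H_t]\le v\sum_aq_t(a)^2/p_t(a)\le vK/(\gamma_j\varepsilon_j)$. The definitions give $\varepsilon_j\ge U_j/T$ and $U_j^3\ge T^2K\gamma_j$, so $TK/(\gamma_j\varepsilon_j)\le\tau_j^2$. Therefore

$$
\mathbb E\sum_{t\in I_j}z_t^2\le v\tau_j^2P_j. \tag{7}
$$

Before the last round of a phase, the running sum is below the threshold. Thus $S_j\le8\sqrt v\,\tau_j+(\sum_{t\in I_j}z_t^2)^{1/2}$ on $\{I_j\neq\emptyset\}$. The Cauchy–Schwarz inequality and (7) give

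$$
\mathbb E\sum_{t\in I_j}\bar z_t=\mathbb ES_j\le9\sqrt v\,\tau_jP_j. \tag{8}
$$

Phase $j+1$ occurs only if $\sum_{I_j}(z_t-\bar z_t)$ or $\sum_{I_j}\bar z_t$ is at least $4\sqrt v\,\tau_j$. The first is a sum of martingale differences, so its second moment is bounded by (7). Apply Chebyshev's inequality to it, and Markov's inequality to the nonnegative upper bound in (6). Using $v\ge1$, we obtain

$$
P_{j+1}\le\frac{P_j}{16}+\frac{\kappa\mathcal E_j}{4\tau_j}.
$$

As $\tau_j\ge B_j^2/(KT)$, it follows that $B_{j+1}^2P_{j+1}\le\frac14B_j^2P_j+\kappa KT\mathcal E_j$. Summing over $j$ yields

$$
\sum_jB_j^2P_j\le\tfrac43(B^2+\kappa KT\mathcal E).
$$

Let $j^*$ be the last phase that occurs, and put $A=B+\sqrt{\kappa KT\mathcal E}$. Then

$$
\sum_jB_jP_j\le2\,\mathbb EB_{j^*}\le2\Big(\sum_jB_j^2P_j\Big)^{1/2}\le3A. \tag{9}
$$

### B.3 Proof of (3)

First apply Lemma B.1 with $\varepsilon=K/\gamma_j$. By (5) and (9),

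$$
\mathrm{Reg}\le\sum_j\Big(4B_jP_j+\frac{\gamma_j\mathcal E_j}2\Big)\le12A+\frac{KT\mathcal E}{2B}.
$$

Next apply it with $\varepsilon=\varepsilon_j$. By (6), together with $K/\gamma_j\le\varepsilon_j$ and $K\eta\le\varepsilon_j^2$,

$$
\rho_t\le\tfrac92\varepsilon_j+\tfrac12\gamma_j\bar z_t .
$$

Sum over the rounds, using $\varepsilon_j\le U_j/T+\sqrt{K\eta}$ and (8). This gives

$$
\mathrm{Reg}\le5T\sqrt{K\eta}+9\sqrt v\sum_jU_jP_j .
$$

By (9) and $\sum_j2^{-j/3}<5$, the last sum is at most $3A+5T(K^2/B)^{1/3}$. The two bounds on the regret imply (3).

### B.4 Proof of (4)

This is the standard exponential weights argument (see [5]). Put $\xi_t=r_t-f^*(x_t,a_t)$ and $u_t(f)=(f-f^*)(x_t,a_t)\in[-1,1]$. With $\pi$ normalized to have mass one, define

$$
Z_t=\sum_f\pi(f)\exp\Big(-\beta\sum_{s\le t}\big(u_s(f)^2-2u_s(f)\xi_s\big)\Big).
$$

The summands of $Z_{t-1}$ are proportional to the weights used in round $t$. For $|u|\le1$, Assumption 3.2 gives

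$$
\mathbb E\big[e^{-\beta u^2+2\beta u\xi_t}\mid\mathcal H_t,a_t\big]\le e^{-\beta u^2/2}\le1-\beta u^2/4 .
$$

Averaging over the weights and using Jensen's inequality, we get

$$
\mathbb E[\log(Z_t/Z_{t-1})\mid\mathcal H_t,a_t]\le-\beta e_t(a_t)^2/4.
$$

Hence $\mathbb E\log Z_T\le-\beta\mathcal E/4$. On the other hand, $\pi(f)\ge e^{-d_m}$ for $f\in\mathcal F_m$. Keeping only that term of $Z_T$ gives $\mathbb E\log Z_T\ge-d_m-\beta T\|f-f^*\|_\infty^2$. This proves (4). ∎

## C Proof for Theorem 3.4

### C.1 A General Construction

Action $K$ is *safe* and has the same reward law in all environments. The other actions are *risky*. Fix a reference law $R$ and a probability $\nu$ on a finite set $\Xi$. For $\xi\in\Xi$ and $a<K$, fix a law $R_{\xi,a}$ with density $\lambda_{\xi,a}$ with respect to $R$. With norms in $L^2(R)$, define

$$
H=\max_{\xi,a}\|\lambda_{\xi,a}-1\|^2,\qquad
\iota=\max_a\mathbb E_\nu\|\lambda_{\xi,a}-1\|^2,\qquad
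\chi=\max_a\|\mathbb E_\nu\lambda_{\xi,a}-1\|^2 .
$$

The contexts $x_t=(x_{t,1},\dots,x_{t,k})$ are i.i.d. with law $\nu^{\otimes k}$. In environment $0$, every risky action has law $R$. In environment $i\in[k]$, risky action $a$ has law $R_{x_{t,i},a}$. Let $\mathbb P_i$ be the law of the interaction, including the learner's random seed, and let $\mathrm{Reg}_i$ be the regret. The class $\mathcal F_2$ consists of the $k+1$ mean functions, and $f_0$ is that of environment $0$.

We assume $K\le T$ and take $k=\lfloor e^d\rfloor-1$. For $d\ge9\log T$ and large $T$, we have $k\ge T^8$ and $\log k\ge d/2$.

**Lemma C.1.** *Let $T$ be sufficiently large in terms of an upper bound on $H$. Suppose that the learner always makes at most $n$ risky pulls, where $n\iota\le(\log k)/100$.*

1. *For every $g:\Xi\times[K]\to[0,1]$,*
$$
\frac1k\sum_{i=1}^k\mathbb E_i\sum_tg(x_{t,i},a_t)\le T\Big(\max_a\mathbb E_\nu g(\xi,a)+\frac1{10}\Big).
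$$
2. *If also $n\chi\le1/100$, then $\frac1k\sum_{i=1}^k\mathbb P_i(E)\ge\mathbb P_0(E)-1/4$ for every event $E$.*

*Proof.* Let $L_{t,i}$ be the likelihood ratio of $\mathbb P_i$ to $\mathbb P_0$ after $t$ rounds, and let $\zeta_i$ be the first $t$ with $L_{t,i}>\sqrt k$. Define

$$
M_t=\frac1k\sum_iL_{t\wedge\zeta_i,i},\qquad w_{t,i}=\frac1kL_{t-1,i}\mathbf 1\{\zeta_i\ge t\}.
$$

Under $\mathbb P_0$, $M$ is a square-integrable martingale with mean one. The weights satisfy $w_{t,i}\le k^{-1/2}$ and $\sum_iw_{t,i}\le M_{t-1}$. Since $\mathbb E_0[M_T\mid\mathcal H_t,a_t]=M_{t-1}$, conditional Jensen's inequality gives

$$
\mathbb E_0\sum_t\mathbf 1\{a_t<K\}M_{t-1}^{s}\le n\,\mathbb E_0M_T^{s}\qquad(s=1,2). \tag{10}
$$

**Step 1: fluctuations of the context.** Let $g(\xi,a)$ take values in a Hilbert space, with norm at most $\Gamma$, and set

$$
D_t(g)=\max_a\Big\|\sum_iw_{t,i}\big(g(x_{t,i},a)-\mathbb E_\nu g(\xi,a)\big)\Big\| .
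$$

The coordinates of $x_t$ are independent of one another and of the weights. Bounding the maximum of the squares by their sum,

$$
\mathbb E_0D_t(g)^2\le K\Gamma^2\,\mathbb E_0\sum_iw_{t,i}^2\le K\Gamma^2k^{-1/2}\le\Gamma^2T^{-3}. \tag{11}
$$

The maximum over $a$ accounts for the learner seeing $x_t$ before it acts.

**Step 2: stopping is rare.** Let $\tilde{\mathbb P}_i$ have density $L_{T\wedge\zeta_i,i}$ with respect to $\mathbb P_0$. It agrees with $\mathbb P_i$ on subsets of $\{\zeta_i>T\}$. Use the chain rule, the inequality $\mathrm{KL}\le\chi^2$, (10), and (11) with $g=\|\lambda-1\|^2$ (set to zero on the safe action):

$$
\frac1k\sum_i\mathrm{KL}(\tilde{\mathbb P}_i\|\mathbb P_0)
\le\mathbb E_0\sum_t\mathbf 1\{a_t<K\}\sum_iw_{t,i}\|\lambda_{x_{t,i},a_t}-1\|^2
\le n\iota+HT^{-1/2}.
$$

The maximal inequality for nonnegative martingales gives $\mathbb P_0(\zeta_i\le T)\le k^{-1/2}$. For any two laws, data processing gives $P(E)\log(1/P'(E))\le\mathrm{KL}(P\|P')+\log2$. Hence, for large $T$,

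$$
\frac1k\sum_i\mathbb P_i(\zeta_i\le T)\le\frac{2(n\iota+HT^{-1/2}+\log2)}{\log k}\le\frac1{20}. \tag{12}
$$

**Step 3: the first claim.** By (12), the rounds after $\zeta_i$ contribute at most $T/20$ on average over $i$. By a change of measure and (11), the other rounds contribute

$$
\mathbb E_0\sum_t\sum_iw_{t,i}\,g(x_{t,i},a_t)\le T\max_a\mathbb E_\nu g(\xi,a)+T^{-1/2}.
$$

**Step 4: the second claim.** A safe pull leaves $M$ unchanged. A risky pull changes it by $\sum_iw_{t,i}(\lambda_{x_{t,i},a_t}(r_t)-1)$, whose conditional second moment is at most $2\chi M_{t-1}^2+2D_t(\lambda-1)^2$. Put $V=\mathbb E_0(M_T-1)^2$. By (10) and (11),

$$
V\le2n\chi(1+V)+2HT^{-2}.
$$

Thus $V\le1/25$ for large $T$. Together with (12), this gives

$$
\frac1k\sum_i\mathbb P_i(E)\ge\mathbb E_0[M_T\mathbf 1_E]-\frac1{20}\ge\mathbb P_0(E)-\frac15-\frac1{20}. \qquad∎
$$

**Lemma C.2.** *Let $R$ have mean $\mu_0$, and let the safe action have mean $\mu_0+b$ with $b>0$. Suppose that, with $\nu$-probability at least $\omega>0$, some $R_{\xi,a}$ has mean at least $\mu_0+2b$. For $T$ sufficiently large in terms of $H$ and $\omega$, every learner satisfies*

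$$
\mathrm{Reg}_0\ge\frac b{400}\min\Big\{\omega T,\frac{\log k}\iota,\frac1\chi\Big\}
\qquad\text{or}\qquad
\max_{i\in[k]}\mathrm{Reg}_i\ge\frac{b\omega T}{16},
$$

*where $1/0=\infty$.*

*Proof.* Put $n=\min\{\omega T/4,\ (\log k)/(100\iota),\ 1/(100\chi)\}$, and let $N$ be the number of risky pulls. If the first alternative fails, then $b\,\mathbb E_0N=\mathrm{Reg}_0<bn/4$, so $\mathbb P_0(N\le n)\ge3/4$.

Modify the learner so that it switches permanently to the safe action when it would otherwise exceed $n$ risky pulls. In every environment, the probability of no switch equals the original probability of $\{N\le n\}$. Lemma C.1 therefore gives $\frac1k\sum_i\mathbb P_i(N\le n)\ge1/2$.

In environment $i$, count the rounds in which some risky action has mean at least $\mu_0+2b$. This count is binomial with success probability at least $\omega$. By Chebyshev's inequality, it is at least $\omega T/2$ with probability at least $3/4$ when $T$ is large. With average probability at least $1/4$, the learner thus plays safe in at least $\omega T/4$ of those rounds, and loses at least $b$ in each. ∎

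### C.2 Choice of the Reward Laws

Constants below depend only on the family and $J$. Let $\mu_0$ be the midpoint of $J$, let $\Delta>0$ be small, and let $\nu$ be uniform on $\Xi=[K]$. Put

$$
Q_+=Q_{\mu_0+\Delta(1-1/K)},\qquad Q_-=Q_{\mu_0-\Delta/K}.
$$

Take $R_{\xi,a}=Q_+$ if $\xi=a$, and $R_{\xi,a}=Q_-$ otherwise. The safe action has law $Q_{\mu_0+\Delta/4}$. In environment $i\ge1$, the best action is $x_{t,i}$, and every other action is worse by at least $\Delta/4$. Lemma C.2 applies with $b=\Delta/4$ and $\omega=1/2$. We use two reference laws, both with mean $\mu_0$.

**(a) $R=Q_{\mu_0}$.** Near $\mu_0$, the map $\mu\mapsto dQ_\mu/dR$ is twice continuously differentiable in $L^2(R)$. Indeed, its derivatives are polynomials in $r$ times exponential tilts that stay inside the natural parameter domain when squared. Hence, for a fixed $\psi\in L^2(R)$ and small $u$,

$$
\Big\|\frac{dQ_{\mu_0+u}}{dR}-1-u\psi\Big\|\le Cu^2 .
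$$

Under $\nu$, the shift $u$ of a given risky action has mean zero and second moment at most $\Delta^2/K$. Therefore

$$
H\le C\Delta^2,\qquad\iota\le C\Delta^2/K,\qquad\chi\le C\Delta^4/K^2 .
$$

**(b) $R=\frac1KQ_++(1-\frac1K)Q_-$.** Now $\chi=0$. Put $h=d(Q_+-Q_-)/dR$. Since $R\ge Q_-/2$, we have $\|h\|^2\le2\chi^2(Q_+\|Q_-)\le C\Delta^2$. The two values of $\lambda-1$ are $(1-1/K)h$ and $-h/K$, so again $H\le C\Delta^2$ and $\iota\le C\Delta^2/K$. By Taylor's theorem, the second moment of $R$ is within $C\Delta^2/K$ of $\varphi(\mu_0)$. Thus $R\in\mathcal Q(\eta)$ when $C\Delta^2\le K\eta$.

### C.3 Conclusion

For a sufficiently small constant $c_1$, consider

$$
\Delta_1=c_1\min\Big\{1,\sqrt{\frac{Kd}T}\Big\},\quad
\Delta_2=c_1\min\Big\{1,\frac{Kd}B,\Big(\frac{K^2}B\Big)^{1/3}\Big\},\quad
\Delta_3=c_1\min\Big\{1,\frac{Kd}B,\sqrt{K\eta}\Big\}.
$$

For $\Delta=\Delta_1$, use (a). Then $T\iota\le(\log k)/100$, so the first part of Lemma C.1 applies with $n=T$ and $g(\xi,a)=\mathbf 1\{\xi=a\}$. On average over $i$, the learner chooses the best action in at most $0.6T$ rounds. Some environment therefore has regret at least $\Delta T/10$.

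For $\Delta=\Delta_2$ use (a), and for $\Delta=\Delta_3>0$ use (b). In both cases, the choice of $c_1$ ensures

$$
\frac b{400}\min\Big\{\frac{\log k}\iota,\frac1\chi\Big\}>B .
$$

If $\mathrm{Reg}_0\le B$, the first alternative of Lemma C.2 can then hold only with its minimum attained at $\omega T$. In either alternative, some member of $\mathcal F_2$ has regret at least $\Delta T/3200$.

Choose the construction with the largest $\Delta_i$. Since $T\max_i\Delta_i$ is at least a constant multiple of $\min\{T,\Psi(B,d)\}$, the bound follows. When $\eta=0$, only (a) is used.

For a binary family, a law on the support is determined by its mean, so the mixture in (b) equals $Q_{\mu_0}$. The restriction $\sqrt{K\eta}$ can then be dropped from $\Delta_3$, which proves the last statement. ∎

## D Proof for Corollary 3.5

**Part 1.** Take $B=\sqrt K\,T^\alpha$ and write $d=d_m\ge\log2$. We may assume $d\le T$, since the regret never exceeds $T$. Theorem 3.3 gives

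$$
\mathrm{Reg}\le C\sqrt K\Big(T^\alpha+\sqrt{Td}+\min\{T^{1-\alpha}d,\;T^{1-\alpha/3}\}\Big).
$$

The first two terms in the bracket are $O(T^\alpha d^{1-\alpha})$. Since $\min\{u,w\}\le u^{1-\alpha}w^\alpha$, the third is at most $T^{1-\alpha+2\alpha^2/3}d^{1-\alpha}$. This is at most $T^\alpha d^{1-\alpha}$ when $2\alpha^2-6\alpha+3\le0$, which on $[1/2,1)$ means $\alpha\ge\alpha_*$.

Conversely, suppose that the guarantee holds for some $\alpha\in[1/2,1)$. Apply Theorem 3.4 with $K=2$, $\eta=0$, $d=T^{2\alpha/3}$ and $B=T^{\alpha+o(1)}$. The regret on $\mathcal F_2$ is at least $T^{1-\alpha/3-o(1)}$. Hence

$$
1-\frac\alpha3\le\alpha+\frac{2\alpha(1-\alpha)}3,
$$

which is again $2\alpha^2-6\alpha+3\le0$.

**Part 2.** For the upper bound, take $B=\sqrt K\,T^{3/4}$, so that $T(K^2/B)^{1/3}=B$. For the lower bound we may assume $\theta\in[1/2,3/4)$. Theorem 3.4 with $d=T^{2\theta/3}$ and $B=T^{\theta+o(1)}$ forces regret $T^{1-\theta/3-o(1)}$. Here $1-\theta/3>3/4$, whereas the proposed guarantee has exponent $\max\{1/2+\theta/3,\theta\}<3/4$. ∎

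## E Proof for Theorem 3.6

Write $\mu(Q)$ for the mean of $Q$, and $Q\ell$ for the expectation of a function $\ell$ on the reward alphabet.

**Part 1.** We construct a dispersion score for every $\eta>0$. Fix $y\in J$. For a probability $\nu$ on $\mathcal D$ and a law $R\in\mathcal D_y$, define

$$
\Phi(\ell;\nu,R)=\int\big((\mu(Q)-y)^2-Q\ell\big)\,d\nu(Q)+R\ell .
$$

This function is continuous and affine in $\ell$ and in $(\nu,R)$, and $(\nu,R)$ ranges over a compact convex set. The minimax theorem [24] therefore gives $\inf_\ell\sup_{\nu,R}\Phi=\sup_{\nu,R}\inf_\ell\Phi$.

The inner infimum on the right is $-\infty$ unless $R=\int Q\,d\nu$. In that case it equals $\int(\mu(Q)-y)^2d\nu$. By Carathéodory's theorem, a finitely supported $\nu$ gives the same mixture and the same integral. As $\mathcal D$ is not masking, the integral is zero. The choice $\nu=\delta_R$ is feasible, so the minimax value is zero.

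Hence there is a function $\ell_y$ with

$$
\sup_{Q\in\mathcal D}\big((\mu(Q)-y)^2-Q\ell_y\big)+\sup_{R\in\mathcal D_y}R\ell_y\le\frac\eta2 .
$$

Add a constant to $\ell_y$ so that the second supremum equals $-\eta/4$. Then $Q\ell_y\ge(\mu(Q)-y)^2-3\eta/4$ on $\mathcal D$. By compactness of $\mathcal D$, there is $h\in(0,\eta/8]$ such that $Q\ell_y\le0$ whenever $|\mu(Q)-y|\le2h$. For $y'\in J$ with $|y'-y|<h$ and all $Q\in\mathcal D$, it follows that

$$
(\mu(Q)-y')^2-\eta\le Q\ell_y\le\frac{\|\ell_y\|_\infty}{h^2}(\mu(Q)-y')^2 .
$$

Finitely many of these neighborhoods cover $J$. Assigning each prediction to one of them gives a $(\kappa,v,\eta)$-dispersion score with finite $\kappa$ and $v$. Bounded rewards satisfy Assumption 3.2. The claim now follows from (3) and (4) with $B=\sqrt{KT}$ and $\eta=\delta^2/(25K)$.

**Part 2.** Let $R=\sum_\xi\nu(\xi)R_\xi$ be a mixture that shows $\mathcal D$ to be masking. Use the construction of Section C.1 with $K=2$ and $R_{\xi,1}=R_\xi$. The densities are bounded by $1/\nu(\xi)$, so $H$ and $\iota$ are finite constants, and $\chi=0$.

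Some component has mean $\mu(R)+2b$ with $b>0$. Let $\omega$ be its weight, and give the safe action any law in $\mathcal D_{\mu(R)+b}$. Lemma C.2 then yields $\mathrm{Reg}_0\ge c\min\{T,d\}=cd$ or $\max_i\mathrm{Reg}_i\ge cT$. ∎
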